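# Maximizing the mean improvement with random node weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin showed that the dual algorithm for the minimum cost circulation problem which selects a cut of maximum surplus per node can take exponentially many iterations. We ask whether this depends on counting each node exactly once. Every fixed choice of node weights fails in the same way. Suppose, however, that each weight is drawn once, independently, as one plus a standard exponential variable. Then on every feasible network with $n$ nodes and $m\ge n$ arcs the expected number of iterations is $O(nm^2)$. If consecutive iterations on the same cut are counted as one step, the expected number of steps is $O(nm\log m)$. For $3n\le m\le n^2$, every distribution of the weights needs $\Omega(nm)$ such steps on some network. For submodular flows without parallel arcs the same rule takes $O(n^5)$ iterations in expectation.

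*Keywords:* network flow; minimum cost circulation; dual algorithm; randomized algorithm

## 1. Introduction

Consider a directed graph $G=(N,A)$ with $n\ge2$ nodes and $m\ge n$ arcs. Parallel arcs are allowed, and loops are not. Each arc $a$ has a real cost $c_a$ and finite real bounds $l_a\le u_a$. We seek a circulation $x$ that solves

$$\min\Big\{\sum_{a\in A}c_ax_a \;\Big|\; l\le x\le u\Big\}, \tag{1.1}$$

and we assume that a feasible circulation exists. Given prices $p\in R^N$, the reduced cost of $a=(i,j)$ is $c^p_a=c_a-p_i+p_j$. The dual of (1.1) asks for prices that maximize

$$D(p)=\sum_{a\in A}\min\{l_ac^p_a,\;u_ac^p_a\}. \tag{1.2}$$

A *cut* is a nonempty set $M\subseteq N$. Its *surplus* $S^p(M)$ is the one-sided derivative of $D$ at $p$ in the direction of the indicator vector $\mathbf 1_M$. Prices are optimal exactly when no surplus is positive (Hassin, 1983). An *iteration* picks a cut with positive surplus and raises its prices uniformly, up to the first breakpoint of $D$. A *long step* is a maximal sequence of consecutive iterations on the same cut. It is a single straight move, and contains at most $m$ iterations.

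Hassin (1992) proved that selecting the cut which maximizes $S^p(M)/|M|$ can require exponentially many iterations. His example is tuned to the fact that all nodes count equally. We therefore give the nodes positive weights and consider the *$w$-rule*, which selects a cut maximizing

$$S^p(M)/w(M),\qquad\text{where } w(M)=\sum_{i\in M}w_i .$$

No fixed $w$ is polynomial (Theorem 3.2). An arbitrarily small random perturbation of equal weights is. Fix $0<\varepsilon\le1$ and draw, once,

$$w_i=1+\varepsilon\xi_i,\qquad \xi_i \text{ independent exponential variables with mean } 1. \tag{1.3}$$

The data are not perturbed, and the algorithm ends with an exact optimum. On every network and from any initial prices chosen independently of $w$, it takes in expectation

- $O(\varepsilon^{-1}nm^2)$ iterations (Theorem 4.4), and
- $O(\varepsilon^{-1}nm\log(m/\varepsilon))$ long steps (Theorem 5.1).

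For constant $\varepsilon$ and $3n\le m\le n^2$, the second bound is within a factor $O(\log n)$ of the best that any distribution of weights can achieve (Theorem 3.3). The first bound extends to submodular flows (Theorem 6.1). The weights are real numbers, and we count steps rather than running time.

The minimum mean cycle algorithm of Goldberg and Tarjan (1989) takes $\Theta(nm^2)$ iterations in the worst case (Radzik and Goldberg, 1994). Ervolina and McCormick (1993) proved that the arc-wise maximum mean cut algorithm is strongly polynomial, and Radzik and Goldberg gave a version of it with $O(nm^2)$ iterations. We know of no better strongly polynomial bound for a rule that maximizes a mean improvement. For constant $\varepsilon$, our iteration bound matches it in expectation, and our long-step bound is smaller by a factor of order $m/\log m$.

Other cut algorithms rely on scaling. Shigeno, Iwata and McCormick (2000) cancel $O(nm)$ cuts in each scaling phase. Orlin, Plotkin and Tardos (1993) obtain $O(m^2\log n)$ dual simplex pivots; see also Armstrong and Jin (1997). The algorithm of Orlin (1993) uses $O(m\log n)$ shortest path computations. At $n$ price changes each, this is of the same order as our count. The $w$-rule reaches that count with neither scaling nor contraction.

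We shall see that the $w$-rule is a shadow vertex method. Randomized methods of this kind are known to be strongly polynomial for totally unimodular programs (Brunsch, Großwendt and Röglin, 2015; Dadush and Hähnle, 2016). The bound of Dadush and Hähnle is $O(d^4\log d)$ pivots in dimension $d$, and it requires a restart with fresh randomness whenever an optimal facet is identified. We borrow from them the idea of bounding the crossings of a random ray by a volume. Lemma 4.1 is akin to the reconstruction argument of Brunsch, Cornelissen, Manthey, Röglin and Rösner (2015). Charging each arc for $O(\log m)$ scales follows Orlin (1993).

## 2. The parametric approach

After replacing the costs by the initial reduced costs, we may start from $p^0=0$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Each term of (1.2) is a concave function of one price difference, so $D$ has the following properties.

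**(P1)** $D$ is concave, is bounded above, and does not change when a constant is added to all prices.

**(P2)** $D(p)+D(q)\le D(p\vee q)+D(p\wedge q)$.

**(P3)** $D$ is affine on each closed cell of an arrangement of $m$ hyperplanes of the form $p_i-p_j=c$.

By (P3), surpluses take finitely many values. Also, for $d\ge0$ the points $p$, $p+\delta d$ and $p+\delta\mathbf 1_{\{i\mid d_i>t\}}$, $t\ge0$, lie in one cell when $\delta>0$ is small. Hence, with $S^p(\emptyset)=0$, the derivative of $D$ at $p$ in direction $d$ is

$$\int_0^\infty S^p(\{i\mid d_i>t\})\,dt. \tag{2.1}$$

Let iteration $k$ lead from $p^{k-1}$ to $p^k$. Denote its cut by $M_k$, its surplus by $s_k$, and its *mean* by $\lambda_k=s_k/w(M_k)$. Put $\lambda_0=\infty$, and put $\lambda_{k+1}=0$ if the run stops at $p^k$. For $y\ge0$ define the program

$$P(y):\qquad \max\{D(p)-y\cdot p\mid p\ge0\}.$$

The next lemma is a standard type of argument for supermodular functions (Topkis, 1978). It holds however ties are broken.

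**Lemma 2.1.** *The means are nonincreasing, and $p^k$ solves $P(\lambda w)$ for every finite $\lambda\in[\lambda_{k+1},\lambda_k]$. Every point of the segment $[p^{k-1},p^k]$ solves $P(\lambda_kw)$.*

**Proof.** Let $F_\lambda(q)=D(q)-\lambda w\cdot q$ and $p=p^k$. If $k>0$, assume inductively that $p$ solves $P(\lambda_kw)$. Then $\lambda_{k+1}\le\lambda_k$.

Take $\lambda\in[\lambda_{k+1},\lambda_k]$ and $q\ge0$. Since $S^p(M)\le\lambda w(M)$ for all $M$, concavity and (2.1) give $F_\lambda(q\vee p)\le F_\lambda(p)$. We also have $F_\lambda(q\wedge p)\le F_\lambda(p)$. This is trivial for $k=0$. For $k>0$ it holds at $\lambda_k$, and it persists for smaller $\lambda$ because $q\wedge p\le p$. Now (P2) gives $F_\lambda(q)\le F_\lambda(p)$.

Finally, $F_{\lambda_{k+1}}$ is constant on $[p^k,p^{k+1}]$, which completes the induction. □

Thus, if $P(\lambda w)$ has a unique solution for some $\lambda>0$, every finite run visits it.

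Let $\Sigma$ be a finite set containing all surpluses. For networks we take all sums $\sum_a\sigma_a$ with $\sigma_a\in\{0,\pm l_a,\pm u_a\}$, so that $\Sigma$ does not depend on the costs. Call $w$ *generic* if the ratios $s/w(M)$ are distinct for distinct pairs $(s,M)$ with $0<s\in\Sigma$. Almost every $w$ is generic. For such $w$ there are no ties, and the mean of an iteration determines its cut and its surplus. An iteration reduces the surplus of its cut, so the means strictly decrease and the run is finite. The run depends only on the order of the ratios, so all the events considered below are measurable.

For networks, $P(y)$ is the dual of a flow problem. Add a *root* $0$ with price $0$, and *root arcs* $(0,i)$, $i\in N$, with cost $0$ and bounds $[0,\infty)$. The problem is to find a cheapest flow $f$ with net inflow $y_i$ at each $i\in N$. A feasible $f$ and a vector $p\ge0$ are both optimal exactly when they are *complementary*: $f_a=l_a$ whenever $c^p_a>0$, and $f_a=u_a$ whenever $c^p_a<0$.

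An arc is *tight* at $p$ if its bounds differ and its reduced cost is zero. It is *free* in $f$ if its flow lies strictly between its bounds. An arc that is free in an optimal flow is tight at every solution of $P(y)$. So if the free arcs connect $N\cup\{0\}$, that solution is unique.

## 3. Lower bounds

Our starting point is the following result.

**Theorem 3.1** (Hassin, 1992). *With equal weights, the number of iterations of the $w$-rule can be exponential in $n$.*

Hassin's example is a binary counter. We adapt it to arbitrary weights, and Lemma 2.1 spares us from tracing the run. An infinite run has infinitely many long steps, so in this section we may assume that runs are finite.

**Theorem 3.2.** *For every positive $w\in R^n$ there is a network with $n$ nodes on which the $w$-rule takes at least $2^{n-1}-1$ long steps.*

**Proof.** Let $W_i=w_1+\dots+w_i$. Choose positive numbers $K_1,L_2,K_2,\dots,K_{n-1},L_n$, in this order, so that

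$$K_i>W_i(L_2+\dots+L_i),\qquad L_j\min_iw_i>K_1+\dots+K_{j-1}.$$

Let $\Lambda$ be large. For $i<j$ take an arc $(i,j)$ with cost $2^j$ and bounds $[0,w_iL_j]$. For $i<n$ take an arc $(n,i)$ with cost $-2^{n+1}$ and bounds $[0,\Lambda w_i-K_i]$.

Given bits $\beta_2,\dots,\beta_n\in\{0,1\}$, put

$$p_i=\sum_{h>i}\beta_h2^h,\qquad \lambda=\Lambda-\sum_h\beta_hL_h .$$

The arcs $(n,i)$ have negative reduced cost. For $i<j$, the reduced cost of $(i,j)$ is positive if $\beta_j=0$. It is zero if $j$ is the least index above $i$ with $\beta_j=1$, and it is negative otherwise. If no index above $i$ has bit 1, the root arc of $i$ is tight. So the tight arcs form a spanning tree, in which the descendants of a node have smaller indices than the node.

Saturate the arcs $(n,i)$, and the arcs $(i,j)$ with $i<j$ and $\beta_j=1$. Leave the other arcs empty. The net inflow of a node $i<n$ then falls short of $\lambda w_i$ by

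$$r_i=K_i-w_i\sum_{h\le i}\beta_hL_h-\beta_iL_iW_{i-1}\in(0,K_i],$$

where the last term is absent for $i=1$. The shortage $r_n$ of node $n$ is positive because $\Lambda$ is large.

For each $i$, send $r_i$ units from the root to $i$ along the tree. The flow on a tree arc $(i,j)$ of $G$ drops by a positive amount that is at most $K_1+\dots+K_i<w_iL_j$. All tree arcs are now free, and the flow is complementary to $p$. Hence $p$ is the unique solution of $P(\lambda w)$.

The run therefore visits all $2^{n-1}$ of these vectors, in increasing order of $p_1$. Along this sequence $p_1-p_2=4\beta_2$ alternates between 0 and 4, whereas it is monotone during a long step. □

The next theorem shows how much one can hope to gain from random weights.

**Theorem 3.3.** *Let $\kappa=\lfloor n/4\rfloor$ and $3\le R\le2\kappa^2$. For every distribution of positive weights there is a network with $n$ nodes, at most $R+2n$ arcs and no parallel arcs, on which the $w$-rule takes at least $\kappa(R-2)$ long steps with probability at least $1/2$. In particular, for $3n\le m\le n^2$ the worst-case expectation over networks with at most $m$ arcs is $\Omega(nm)$.*

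**Proof.** Choose $K\ge2$ such that $w(N)\le\frac K4\min_iw_i$ with probability at least $1/2$, and consider such a $w$.

The nodes are clients $j_1,\dots,j_\kappa$, two groups $Y_0,Y_1$ of size $\kappa$, and a group $X$ containing the rest. Fix $i_0\in Y_0$ and $i_1\in Y_1$. There are three kinds of arcs.

- Each group is joined by a path of arcs with cost 0 and bounds $[-K^R,K^R]$.
- Supply arc $r$, for $r=1,\dots,R$, leads from $X$ to $Y_{r\bmod2}$. It has cost $r-R-1$ and bounds $[0,K^r]$. Different supply arcs use different pairs of nodes.
- Client $j_t$ has an arc from $i_0$ with cost 0 and an arc from $i_1$ with cost $t/(\kappa+1)$. Both have bounds $[0,K^R]$.

If $0<\lambda w(N)<K^R$, every solution of $P(\lambda w)$ satisfies

$$p_{j_t}=\max\{p_{i_0},\;p_{i_1}-t/(\kappa+1)\}, \tag{3.1}$$

since otherwise moving $p_{j_t}$ toward this value improves the objective.

For $1\le r<R$ let $\lambda=K^r/(2w(N))$. Give price 0 to $X$, price $R+1-r$ to $Y_{r\bmod2}$, and price $R-r$ to the other group. Price the clients by (3.1). Saturate the supply arcs below $r$, and leave those above $r+1$ empty. Serve the clients from the group with the higher price. Let supply arcs $r$ and $r+1$ carry the remaining needs of their groups, and let one root arc into $X$ carry $\lambda w(N)$. Since

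$$\sum_{r'<r}K^{r'}<2K^{r-1}\le\lambda\min_iw_i\qquad\text{and}\qquad\lambda w(N)<K^r,$$

arcs $r$ and $r+1$ are free. So are the path arcs and the client arcs in use. The flow is complementary to the prices, which are therefore the unique solution of $P(\lambda w)$.

The run visits these $R-1$ vectors in decreasing order of $r$, and (3.1) holds from the first visit on. Between consecutive visits, $p_{i_1}-p_{i_0}$ moves from $1$ to $-1$ or back. Consider the first moment of such a passage at which it equals $t/(\kappa+1)$. This moment is not interior to a long step, because by (3.1) $p_{j_t}$ would not be affine along that step. So each of the $R-2$ passages contains the ends of $\kappa$ long steps. □

## 4. Random weights

From now on $w$ is drawn as in (1.3), and $W=w(N)$. Only (P1)–(P3) are used in this section.

Each hyperplane $p_i-p_j=c$ of (P3) gives two *walls*, $(i,j,c)$ and $(j,i,-c)$. The wall $(i,j,c)$ is *ahead of* $p$ if $p_i-p_j<c$. Iteration $k$ *hits* it if it is ahead of $p^{k-1}$ and $p^k_i-p^k_j=c$. In that case $i\in M_k$ and $j\notin M_k$. Every iteration hits a wall.

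If $p$ solves $P(y)$ and $q$ solves $P(y')$, adding the two optimality inequalities gives

$$(y'-y)\cdot(q-p)\le0. \tag{4.1}$$

Let $e_i$ denote the $i$-th unit vector.

**Lemma 4.1.** *Fix $\lambda>0$, a wall $(i,j,c)$, and a line parallel to $d=e_i-e_j$. At most one weight vector on the line has an iteration of mean $\lambda$ that hits this wall.*

**Proof.** Suppose that both $w$ and $w+td$ do, where $t>0$. Let $p$ be the start of the iteration for $w$, and let $q$ be the end of the iteration for $w+td$. Then $d\cdot p<c=d\cdot q$. By Lemma 2.1, this contradicts (4.1). □

Let $\sigma(z)$ be the largest surplus $s_k$ of an iteration with $\lambda_kW\le z$, over all positive weight vectors. If there is no such iteration, let $\sigma(z)=0$. Clearly $\sigma(z)\le z$.

**Lemma 4.2.** *The expected number of iterations is at most*

$$2nm(1+\varepsilon^{-1})\int_0^\infty\sigma(z)z^{-2}\,dz .$$

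**Proof.** Fix a wall $(i,j,c)$. Condition on $w_i+w_j$ and on the other weights. Then $W$ is constant, and $t=w_i$ is uniform on an interval of length $\ell=\varepsilon(\xi_i+\xi_j)$.

For a pair $(s,M)$, let $I(s,M)$ be the set of $t$ for which $w$ is generic and an iteration with surplus $s$ and cut $M$ hits the wall. For such a cut, $w(M)$ equals $t$ plus a constant. So the mean $\lambda=s/w(M)$ is monotone in $t$, and $|dt|=s\lambda^{-2}|d\lambda|$. By Lemma 4.1 and genericity, different sets $I(s,M)$ give disjoint sets of means. The conditional expected number of hits is therefore

$$\frac1\ell\sum_{(s,M)}|I(s,M)|\le\frac1\ell\int_0^\infty\frac{\sigma(\lambda W)}{\lambda^2}\,d\lambda=\frac W\ell\int_0^\infty\frac{\sigma(z)}{z^2}\,dz .$$

Since $E[1/(\xi_i+\xi_j)]=1$, we have $E[W/\ell]=n/\varepsilon+n-1$. Summing over the $2m$ walls proves the lemma. □

It remains to bound the integral independently of the data. Let $v(p)=\max_MS^p(M)$, which is nonnegative since $S^p(N)=0$. For a wall $h$, let $\alpha_h$ be the least value of $v$ among the points of $R^N$ that have $h$ ahead of them.

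**Lemma 4.3.** $\sigma(z)\le\sum_{h:\,\alpha_h\le z}\alpha_h$.

**Proof.** We first establish two facts.

(a) *For all $p$ and $q$, $v(p\vee q)\le v(p)+v(q)$.*

By (P1), $v$ is also the largest derivative of $D$ in a direction $-\mathbf 1_X$, $X\subseteq N$. Let $r=p\vee q$. Split $X$ into $X_1=\{i\in X\mid p_i\ge q_i\}$ and $X_2=X\setminus X_1$. For small $\delta>0$, apply (P2) to the pairs $(r-\delta\mathbf 1_{X_2},q)$ and $(r-\delta\mathbf 1_X,p)$. This gives

$$D(r-\delta\mathbf 1_{X_2})-D(r)\le D(q-\delta\mathbf 1_{X_2})-D(q)\le\delta v(q),$$

$$D(r-\delta\mathbf 1_X)-D(r-\delta\mathbf 1_{X_2})\le D(p-\delta\mathbf 1_{X_1})-D(p)\le\delta v(p).$$

Adding the two lines proves (a).

For a cut $B$, let $H(x,B)$ be the set of walls $(i,j,c)$ ahead of $x$ with $i\in B$ and $j\notin B$.

(b) *If $q=x$ on $B$ and $H(x,B)\subseteq H(q,B)$, then $S^x(B)\le S^q(B)$.*

Let $r=x\wedge q$. All points $x'$ of the segment $[r,x]$ have the same set $H(x',B)$. So there is one $\delta>0$ with $S^{x'}(B)=(D(x'+\delta\mathbf 1_B)-D(x'))/\delta$ on the whole segment. This function of $x'$ is continuous and takes finitely many values, so $S^x(B)=S^r(B)$. Applying (P2) to $r+\delta\mathbf 1_B$ and $q$, with $\delta$ small, gives $S^r(B)\le S^q(B)$. This proves (b).

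Now consider an iteration that starts at $p$, has cut $M$, and has $\lambda_kW\le z$. Let $Z=\{q\mid v(q)\le z\}$. By Lemma 2.1, both ends of the iteration are in $Z$. So is a maximizer $q^*$ of $D$, for which $v(q^*)=0$. Partition $N$ into *blocks*, putting $i$ and $j$ together when $q_i-q_j$ is constant on $Z$. Then $M$ is a union of blocks.

No hyperplane whose two nodes lie in different blocks contains $Z$. We can therefore choose a point $x$ of the convex hull of $Z$ that lies on none of these hyperplanes, and is so close to $p$ that every cell containing $x$ contains $p$. Then

$$S^p(M)\le S^x(M)=\sum_{\text{blocks }B\subseteq M}S^x(B). \tag{4.2}$$

The inequality holds because the gradient of $D$ on a cell containing $x$ is a supergradient at $p$. The equality holds because small shifts of the blocks keep $x$ in the same face of the arrangement.

A wall $h$ ahead of $x$ is ahead of some point of $Z$, so $\alpha_h\le z$. Let $q^h$ attain $\alpha_h$; then $q^h\in Z$. Fix a block $B$. Add constants to $q^*$ and to the vectors $q^h$, $h\in H(x,B)$, so that they all agree with $x$ on $B$. Let $q$ be their coordinatewise maximum. Every wall of $H(x,B)$ is ahead of $q$, so (b) and (a) give

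$$S^x(B)\le v(q)\le\sum_{h\in H(x,B)}\alpha_h .$$

The sets $H(x,B)$ are disjoint, and the lemma follows from (4.2). □

**Theorem 4.4.** *With the weights (1.3), the expected number of iterations is at most $4nm^2(1+\varepsilon^{-1})$. If the arc bounds are integers of absolute value at most $U$, where $U\ge1$, it is also at most $2nm(1+\varepsilon^{-1})(1+\ln(mU))$.*

**Proof.** A wall with $\alpha_h>0$ contributes $\alpha_h\int_{\alpha_h}^\infty z^{-2}dz=1$ to the bound that Lemma 4.3 gives for the integral in Lemma 4.2. So the integral is at most $2m$. With integer bounds, $\sigma(z)=0$ for $z<1$, and $\sigma(z)\le\min\{z,mU\}$ for all $z$. So the integral is at most $1+\ln(mU)$. □

## 5. Long steps

Theorem 4.4 allows every arc to be hit about $n$ times at each of about $m$ scales of $\lambda$. We now show that most of these hits do not change the cut.

**Theorem 5.1.** *With the weights (1.3), the expected number of long steps is $O(\varepsilon^{-1}nm\log(m/\varepsilon))$.*

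We may assume that the costs are *nondegenerate*, meaning that no undirected cycle of the network with the root has signed cost zero. To see this, fix a generic $w$. By Lemma 2.1, the means $\lambda_k$ are exactly the breakpoints of the optimal value of $P(\lambda w)$, as a function of $\lambda>0$. They lie in a finite set that does not depend on the costs. If nondegenerate costs $c'$ tend to $c$, the value functions converge uniformly. So eventually every breakpoint for $c$ is a breakpoint for $c'$. Since a mean determines its cut, the sequence of cuts for $c$ is then a subsequence of the one for $c'$, and has no more long steps. Fatou's lemma transfers the bound from $c'$ to $c$.

With nondegenerate costs, the tight arcs at any $p$ form a forest. The optimal flow for the demands $y$ is therefore unique. Denote it by $f(y)$, and let $x^*=f(0)$ be the optimal circulation. We use the following standard fact.

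**Lemma 5.2.** *If $y,\Delta\ge0$, then $f(y+\Delta)-f(y)$ is a sum of flows along simple paths from the root, with $\Delta_i$ units ending at node $i$.*

**Proof.** Decompose the difference conformally into such paths and cycles. A cycle could be added to $f(y)$, and could also be subtracted from $f(y+\Delta)$. Its cost is not zero, so one of the two flows would improve. □

**Lemma 5.3.** *Let $w$ be generic. The tight arcs at $p^k$ form a spanning tree $T_k$ of $N\cup\{0\}$, and $T_k=T_{k-1}-b_k+a_k$ for some arcs $b_k$ and $a_k$. The cut $M_k$ is the set of nodes below $b_k$ in $T_{k-1}$, and also the set below $a_k$ in $T_k$. All arcs of $T_{k-1}-b_k$ are free in $f(\lambda_kw)$.*

**Proof.** The tree $T_0$ consists of the root arcs. Suppose that $T_{k-1}$ is a spanning tree. The flow $f(\lambda_kw)$ is complementary to every point of $[p^{k-1},p^k]$. So arcs outside $T_{k-1}$ are not free, and neither are arcs with exactly one end in $M_k$. At least one tree arc is of the latter kind.

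Let $X$ be the set below a tree arc that is not free. Every arc crossing $X$ is at a bound, so $\lambda_kw(X)\in\Sigma$. By genericity, $X=M_k$. Hence exactly one tree arc $b_k$ is not free, and it is the only tree arc crossing $M_k$.

At the end of the iteration, an arc $a_k$ crossing $M_k$ becomes tight. It completes a spanning tree, so no further arc is tight. □

We call $b_k$ the *leaving arc*. A long step exchanges one arc of the tree. It is thus a dual simplex pivot, in which the arcs passed on the way move to their opposite bounds.

The *gaps* of an arc $a\in A$ are $x_a^*-l_a$ and $u_a-x_a^*$. Let $Q=4m/\varepsilon\ge8$. At a pair $(w,\lambda)$, call $a\in A$

- *small* if both of its gaps are less than $\lambda/Q$;
- *critical* if one of its gaps lies in $[\lambda/Q,\lambda W]$;
- *faint* if it is free in $f(\lambda w)$ and $|f_a(\lambda w)-x^*_a|\le\lambda/4$.

Let $\nu(w,\lambda)$ be the number of critical arcs. A given gap makes its arc critical only on a range of $\lambda$ whose ends have ratio $QW$. Hence

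$$\int_0^\infty\nu(w,\lambda)\,\frac{d\lambda}\lambda\le2m\ln(QW). \tag{5.1}$$

By Lemma 5.2, $|f_a(\lambda w)-x_a^*|\le\lambda W$. Consequently,

$$|f_a(\lambda w)-x_a^*|<\lambda/Q\quad\text{if $a\in A$ is neither free nor critical.} \tag{5.2}$$

An arc can be faint at many scales. The next lemma, which is the key to Theorem 5.1, charges the faint arcs to the critical ones.

**Lemma 5.4.** *If all weights are at least 1, there are at most $4\nu(w,\lambda)$ faint arcs.*

**Proof.** Let $r$ be the number of faint arcs. The free arcs of $f=f(\lambda w)$ form a forest on $N\cup\{0\}$. After deleting the faint arcs, at least $r$ of its components avoid the root. At most $2\nu$ of these contain an end of a critical arc.

Let $X$ be one of the others. The net inflow of $f-x^*$ into $X$ is $\lambda w(X)\ge\lambda$. An arc crossing $X$ is either faint or not free. Root arcs that are not free contribute nothing. By (5.2), the other arcs that are not free contribute less than $m\lambda/Q\le\lambda/4$ in total. So at least four faint arcs cross $X$.

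There are therefore at most $r/2$ such components, and $r\le2\nu+r/2$. □

**Lemma 5.5.** *The expected number of iterations $k$ whose leaving arc belongs to $A$ and is not small at $(w,\lambda_k)$ is $O(\varepsilon^{-1}nm\log(m/\varepsilon))$.*

**Proof.** Fix $a\in A$ and an end $i$ of $a$. Call $(w,\lambda)$ an *event* if $w$ is generic and has such an iteration, with mean $\lambda$, with leaving arc $a$, and with $i$ in its cut. At an event, the flow on $a$ toward $i$ has the least value that the bounds allow. This is because the flow is complementary to prices at which the cut has been raised.

Let $w'=w+te_i$ with $t>0$. We claim that the flow on $a$ toward $i$ is strictly larger in $f(\lambda w')$ than in $f(\lambda w)$. For small $t$, Lemma 5.3 allows the extra demand to be sent along the tree path from the root to $i$, which ends with $a$. As $t$ grows, this flow cannot decrease, since the paths of Lemma 5.2 never leave $i$. This proves the claim. It follows that

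(i) for each $\lambda$, a line parallel to $e_i$ contains at most one event.

We also have

(ii) if $(w,\lambda)$ is an event and $0<t<\varepsilon/8$, then $a$ is critical or faint at $(w',\lambda)$.

Indeed, an arc that is critical at $(w,\lambda)$ remains so when $W$ increases. Suppose that $a$ is not critical. By (5.2), the gap of the bound at which it sits is less than $\lambda/Q\le\lambda/8$. Its other gap exceeds $\lambda W$, since $a$ is not small. By the claim and Lemma 5.2, its flow moves inward by a positive amount less than $\lambda/8$. So it becomes faint.

Let $\mathcal E(s,M)$ be the set of $w$ having an event with surplus $s$ and cut $M$. Map $\mathcal E(s,M)\times(0,\varepsilon/8)$ by

$$(w,t)\mapsto(w',\lambda)=(w+te_i,\;s/w(M)).$$

This map is injective. By (i) and genericity, the images for different pairs $(s,M)$ are disjoint. Its inverse is given by $t=w'(M)-s/\lambda$, so

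$$dw\,dt=s\lambda^{-2}\,dw'\,d\lambda\le w'(N)\lambda^{-1}\,dw'\,d\lambda .$$

The density $\rho$ of (1.3) satisfies $\rho(w)\le e^{1/8}\rho(w')$. Let $\chi_a(w,\lambda)$ be 1 if $a$ is critical or faint at $(w,\lambda)$, and 0 otherwise. Integrating $\rho(w)$ over all the domains and using (ii), we obtain

$$\frac\varepsilon8\sum_{(s,M)}\Pr[w\in\mathcal E(s,M)]\le e^{1/8}\,E\Big[W\int_0^\infty\chi_a(w,\lambda)\frac{d\lambda}\lambda\Big].$$

The sum on the left is the expected number of events. Now add over all $a$ and both of their ends. Lemma 5.4 gives $\sum_a\chi_a\le5\nu$, so by (5.1) the total is at most $200\,\varepsilon^{-1}m\,E[W\ln(QW)]$. Finally, $\ln W\le\ln n+W/n$ and $E[W^2]=O(n^2)$. Hence $E[W\ln(QW)]=O(n\log(Qn))$. □

Small arcs may be hit often, but they rarely stay in the tree.

**Lemma 5.6.** *The expected number of iterations $k$ for which some arc $b\in A$ with $u_b-l_b\le2\lambda_k/Q$ is free in $f(\lambda_kw)$ is at most $2nm/\varepsilon$.*

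**Proof.** Fix $b=(i',j')$ with $\gamma=u_b-l_b>0$, and fix a wall $(i,j,c)$. We count the iterations that hit this wall, have mean at least $Q\gamma/2$, and have $b$ free. The arc $b$ is tight throughout such an iteration. Its cut therefore separates $i$ from $j$, but not $i'$ from $j'$. So we may assume that $d=e_i-e_j$ and $d'=e_{j'}-e_{i'}$ are linearly independent.

Condition on the plane $\{w^0+td+t'd'\}$ that contains $w$. On it $W$ is constant, so $(t,t')$ is uniform on a polygon. If the four nodes are distinct, the area of the polygon is

$$\Gamma=\varepsilon^2(\xi_i+\xi_j)(\xi_{i'}+\xi_{j'}).$$

If there are only three distinct nodes, it is $\Gamma=\varepsilon^2\zeta^2/2$, where $\zeta$ is the sum of their three variables $\xi$. In both cases $E[W/\Gamma]=(n+\varepsilon(n-2))/\varepsilon^2\le2n/\varepsilon^2$.

Consider two counted iterations with the same mean $\lambda$, at points $(t,t')$ and $(\bar t,\bar t')$ of the plane. The value of $d'\cdot p$ is the same at all prices on both iterations. So the proof of Lemma 4.1 applies, and gives $t=\bar t$.

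Then (4.1) holds with equality for the starting points of the two iterations, so the first of these points solves both programs. Both flows are complementary to it, and thus agree outside its tree. This tree contains $b$, and the demands differ by $\lambda(\bar t'-t')d'$. Hence the flows differ only on $b$, by $\lambda(\bar t'-t')$. It follows that $|\bar t'-t'|\le\gamma/\lambda$.

For a fixed pair $(s,M)$, the mean $\lambda=s/w(M)$ depends only on $t$, and $|dt|\le W\lambda^{-1}|d\lambda|$. For a fixed $\lambda$, the values of $t'$ belonging to different pairs form disjoint subsets of an interval of length $\gamma/\lambda$. The conditional expected count is therefore at most

$$\frac1\Gamma\int_{Q\gamma/2}^\infty\frac W\lambda\cdot\frac\gamma\lambda\,d\lambda=\frac{2W}{Q\Gamma}.$$

Taking expectations and summing over the $2m^2$ choices of an arc and a wall gives $8nm^2/(Q\varepsilon^2)=2nm/\varepsilon$. □

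**Proof of Theorem 5.1.** Let iteration $k$ begin a long step. Prices never decrease, so each root arc leaves at most once. This accounts for at most $n$ values of $k$, including $k=1$. Lemma 5.5 accounts for the iterations in which $b_k\in A$ is not small.

In the remaining case,

$$u_{b_k}-l_{b_k}<2\lambda_k/Q<2\lambda_{k-1}/Q .$$

Since $M_k\ne M_{k-1}$, Lemma 5.3 gives $b_k\ne a_{k-1}$. So $b_k$ belongs to $T_{k-2}-b_{k-1}$, and it is free in $f(\lambda_{k-1}w)$. Iteration $k-1$ is then counted in Lemma 5.6. □

We do not know whether the logarithmic gap between Theorems 3.3 and 5.1 can be closed.

## 6. Submodular flows

Chung and Tcha (1991) extended the positive cut approach to submodular flows. Let $g$ be a real-valued submodular function on the subsets of $N$, with $g(\emptyset)=g(N)=0$. In (1.1), replace flow conservation by the requirement that the net inflow of each $M\subseteq N$ be at most $g(M)$. Assume again that the problem is feasible.

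The dual is to maximize $D(p)-\hat g(p)$, where

$$\hat g(p)=\max\{p\cdot b\mid b(N)=0,\ b(M)\le g(M)\text{ for all }M\subseteq N\}$$

is the Lovász extension of $g$. Surpluses and iterations are now defined with respect to $D-\hat g$.

**Theorem 6.1.** *For a feasible submodular flow problem, the $w$-rule with the weights (1.3) reaches optimal prices after at most $4n\big(m+\binom n2\big)^2(1+\varepsilon^{-1})$ iterations in expectation. Without parallel arcs, this is $O(n^5/\varepsilon)$.*

**Proof.** The function $\hat g$ is convex and submodular, and does not change when a constant is added to all prices. It is linear on each cell of the arrangement of the hyperplanes $p_i=p_j$ (Fujishige, 2005). By feasibility, $D-\hat g$ is bounded above. Hence it satisfies (P1)–(P3), with $m+\binom n2$ hyperplanes. Lemma 2.1 and the first bound of Theorem 4.4 used nothing else. □

For comparison, the cut canceling algorithm of Iwata, McCormick and Shigeno (2005) uses scaling and two levels of relaxation. It cancels $O(n^3)$ cuts per phase, and $O(n^5\log n)$ cuts in its strongly polynomial version. For constant $\varepsilon$, Theorem 6.1 improves this count by a factor of $\log n$ in expectation.

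## References

R.D. Armstrong and Z. Jin (1997), "A new strongly polynomial dual network simplex algorithm", *Math. Programming* **78**, 131–148.

T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner (2015), "Smoothed analysis of the successive shortest path algorithm", *SIAM J. Comput.* **44**, 1798–1819.

T. Brunsch, A. Großwendt and H. Röglin (2015), "Solving totally unimodular LPs with the shadow vertex algorithm", in: *Proceedings of STACS 2015*; arXiv:1412.5381.

N. Chung and D. Tcha (1991), "A dual algorithm for submodular flow problems", *Oper. Res. Lett.* **10**, 489–495.

D. Dadush and N. Hähnle (2016), "On the shadow simplex method for curved polyhedra", *Discrete Comput. Geom.* **56**, 882–909.

T.R. Ervolina and S.T. McCormick (1993), "Two strongly polynomial cut cancelling algorithms for minimum cost network flow", *Discrete Appl. Math.* **46**, 133–165.

S. Fujishige (2005), *Submodular Functions and Optimization*, 2nd ed., Elsevier, Amsterdam.

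A.V. Goldberg and R.E. Tarjan (1989), "Finding minimum-cost circulations by canceling negative cycles", *J. Assoc. Comput. Mach.* **36**, 873–886.

R. Hassin (1983), "The minimum cost flow problem: A unifying approach to dual algorithms and a new tree-search algorithm", *Math. Programming* **25**, 228–239.

R. Hassin (1992), "Algorithms for the minimum cost circulation problem based on maximizing the mean improvement", *Oper. Res. Lett.* **12**, 227–233.

S. Iwata, S.T. McCormick and M. Shigeno (2005), "A strongly polynomial cut canceling algorithm for minimum cost submodular flow", *SIAM J. Discrete Math.* **19**, 304–320.

J.B. Orlin (1993), "A faster strongly polynomial minimum cost flow algorithm", *Oper. Res.* **41**, 338–350.

J.B. Orlin, S.A. Plotkin and É. Tardos (1993), "Polynomial dual network simplex algorithms", *Math. Programming* **60**, 255–276.

T. Radzik and A.V. Goldberg (1994), "Tight bounds on the number of minimum-mean cycle cancellations and related results", *Algorithmica* **11**, 226–242.

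M. Shigeno, S. Iwata and S.T. McCormick (2000), "Relaxed most negative cycle and most positive cut canceling algorithms for minimum cost flow", *Math. Oper. Res.* **25**, 76–104.

D.M. Topkis (1978), "Minimizing a submodular function on a lattice", *Oper. Res.* **26**, 305–321.
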